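\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When Every Apple Has an Orange: Learning Across-Groups Similarity Functions with Exponentially Fewer Queries}
\author{Claude}
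\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individual fairness and clustering both require comparing elements from different groups. \citet{TBLM} studied how to learn such comparisons from an expert when similarity inside each group is known. Their approach needs order $N^2$ queries for groups with $N$ dissimilar profiles, and they left open the case of experts who give only ordinal answers. We show that the cost falls exponentially when the groups overlap. If every element is within $\epsilon$ of some unknown profile of the other group, then $O(\log^2 N)$ non-adaptive queries give accuracy $2\epsilon$ on almost all pairs, for arbitrary metrics and distributions. We determine the full trade-off: accuracy $c\epsilon$ costs $\Theta(\log^2 N)$ queries for $c\ge 2$, $\Theta(N\log N)$ for $1\le c<2$, and $\Theta(N^2)$ for $c<1$. The same three rates govern learning comparisons from an ordinal expert, and when the two populations are aligned, $O(\log^2 N)$ ordinal answers recover the numerical values as well. Without any overlap assumption, $O(\log^2 N)$ queries still estimate almost every pair up to the sum of the distances from its two elements to the opposite group.
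\end{abstract}

\section{Introduction}\label{sec:intro}

The individual fairness principle of \citet{Dwork} asks that similar people be treated similarly. The main obstacle to applying it is that someone has to say who is similar to whom. That information comes from human experts, so the basic quantitative question is how many judgments they must supply.

\citet{TBLM} isolated the hard part of this task. Two members of one group can often be compared directly, while a comparison across groups calls for an expert. Their algorithm picks representatives in each group, asks about every pair of them, and replaces a new element by a nearby representative. Its cost is therefore quadratic in the number of distinct types of element, which is typically exponential in the number of features. They also gave lower bounds showing that this cannot be avoided in general.

In those lower bounds the two groups have nothing to do with each other. In applications, we usually expect that \emph{an element of one group has a counterpart in the other, even if we have no idea which element it is}. Here are two examples.

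\textbf{Individual Fairness:} Consider applicants from well-funded and poorly funded schools. Equal test scores need not indicate equal merit. Still, for an applicant from the second group, \emph{some} conceivable profile in the first group should be about equally deserving. Indeed, if an applicant is far from every profile of the other group, then across-groups fairness constraints say little about her.

\textbf{Clustering:} Two vendors describe the same kinds of customers using different features. A record held by one vendor has an equivalent in the format of the other, but the translation between the formats is unknown and may be arbitrarily complicated.

It is not obvious that the mere existence of counterparts helps. There are $N!$ ways to match two sets of $N$ profiles, and locating a single counterpart can take order $N$ queries. Moreover, the expert is gone by the time two new elements have to be compared. We show that $O(\log^2 N)$ queries suffice nevertheless. For profiles described by $m$ bits, this replaces $4^m$ expert judgments by $O(m^2)$. We also find the exact accuracy at which this saving stops, and we extend it to experts who only answer questions of the form ``is $x$ more similar to $y$ or to $y'$?''. Handling such experts is the open problem posed by \citet{TBLM}.

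\section{Preliminaries and Contribution}\label{sec:def}

We treat two groups; with more groups, the algorithms are run on each pair. Let $X$ and $Y$ be the disjoint, countable sets of valid profiles of the two groups. Their members are drawn from unknown distributions $\D_1$ on $X$ and $\D_2$ on $Y$. The intra-group metrics $d_1$ on $X$ and $d_2$ on $Y$ are known. The across-groups similarity function $\sigma:X\times Y\to\R_{\ge0}$ is unknown. An instance is \emph{metric} if $d_1,d_2,\sigma$ together satisfy all triangle inequalities on $X\cup Y$. We assume this only where we say so.

The learner also has nonempty \emph{catalogues} $U_1\subseteq X$ and $U_2\subseteq Y$, each with at most $N$ profiles, where $N\ge2$. A catalogue requires no expert input. It can be the set of all $m$-bit profiles, a net of the feature space, or a large unlabeled sample.

\begin{definition}\label{def:counter}
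A profile $u\in U_2$ is an \emph{$\epsilon$-counterpart} of $x\in X$ if $|\sigma(x,y)-d_2(u,y)|\le\epsilon$ for all $y\in Y$. Likewise, $v\in U_1$ is an $\epsilon$-counterpart of $y\in Y$ if $|\sigma(x,y)-d_1(x,v)|\le\epsilon$ for all $x\in X$. We write $r(x),r(y)\in[0,\infty]$ for the least $\epsilon$ for which such a counterpart exists. We also set
\begin{align*}
q_1(\epsilon)&\coloneqq\E_{x\sim\D_1}\min_{u\in U_2}\Pr_{y\sim\D_2}\big[|\sigma(x,y)-d_2(u,y)|>\epsilon\big],\\
q_2(\epsilon)&\coloneqq\E_{y\sim\D_2}\min_{v\in U_1}\Pr_{x\sim\D_1}\big[|\sigma(x,y)-d_1(x,v)|>\epsilon\big].
\end{align*}
\end{definition}

In a metric instance, $\sup_y|\sigma(x,y)-d_2(u,y)|=\sigma(x,u)$, by the triangle inequality and the choice $y=u$. \emph{Hence $r(x)$ is then simply the distance from $x$ to the other group's catalogue.} In every instance, $q_\ell(\epsilon)$ is at most the probability that a member of group $\ell$ has no $\epsilon$-counterpart.

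\begin{definition}\label{def:aligned}
An instance is \emph{$\epsilon$-aligned} if it is metric, all distances are at most $1$, almost every member of each group has an $\epsilon$-counterpart, and there is a coupling of $\D_1$ and $\D_2$ under which $\sigma(x,y)\le\epsilon$ almost surely.
\end{definition}

Alignment says that the two populations agree up to $\epsilon$ once they are compared correctly. It is a form of the ``we're all equal'' assumption of \citet{FSV}.

\textbf{Goal of Our Problem:} Write $\Delta(x;y,y')\coloneqq\sigma(x,y)-\sigma(x,y')$. A \emph{value query} returns $\sigma(x,y)$, and a \emph{comparison query} returns $\sgn\Delta(x;y,y')\in\{-1,0,1\}$. The learner draws samples, makes queries, and outputs a predictor that is evaluated with no further queries. It \emph{learns values to accuracy $a$} if it outputs $f$ with
\[
\Pr\big[|f(x,y)-\sigma(x,y)|>a\big]\le\delta .
\]
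It \emph{learns comparisons with margin $a$} if it outputs $F$ with
\[
\Pr\big[|\Delta(x;y,y')|>a\ \text{ and }\ F(x;y,y')\ne\sgn\Delta(x;y,y')\big]\le\delta .
\]
As in \citet{TBLM}, probabilities are over the learner's samples and coins, and over independent $x\sim\D_1$ and $y,y'\sim\D_2$. Values of accuracy $a$ give comparisons with margin $2a$, at the price of doubling $\delta$.

\subsection{Outline and Discussion of Our Results}\label{sec:res}

Our first algorithm queries all pairs between two small random samples.

\begin{theorem}\label{thm:main}
Let $\epsilon\ge0$, $\delta\in(0,1)$ and $k=\lceil 10\ln N/\delta\rceil$. There is an algorithm that draws $k$ samples from each group, makes $k^2$ value queries, and on every instance outputs $f$ with
\[
\Pr\big[|f(x,y)-\sigma(x,y)|>2\epsilon\big]\le\delta+3q_1(\epsilon)+9q_2(\epsilon).
\]
Suppose instead that the expert answers according to a fixed function $\tilde\sigma$ with $\Pr[|\tilde\sigma-\sigma|>\theta]\le\eta$, where $\theta\ge0$ is known. Then the same holds with accuracy $2\epsilon+\theta$ and with $9\eta$ added to the right side.
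\end{theorem}

The error bound of \citet{TBLM} has the same shape. In place of $q_\ell$, it has the probability of a \emph{rare} element, meaning one whose $\epsilon$-ball in its own group has mass below $\delta$. If a group is spread evenly over $N$ dissimilar profiles, their bound is vacuous unless $\delta\le1/N$, which leads to order $N^2$ queries. Theorem~\ref{thm:main} allows every element to be rare. This is consistent with their no-free-lunch theorem, which is proved through an instance without counterparts.

Our second algorithm needs no parameter $\epsilon$. It gives each pair an accuracy that depends on its own two elements, however badly the rest of the population is matched.

\begin{theorem}\label{thm:pointwise}
For every $\delta\in(0,1)$, there is an algorithm that makes $O(\delta^{-4}\log^2(N/\delta))$ value queries and on every instance outputs $f$ with
\[
\Pr\big[|f(x,y)-\sigma(x,y)|>r(x)+r(y)\big]\le\delta .
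\]
\end{theorem}

In particular, take a metric instance with $\sigma\le1$ whose catalogues contain the supports of $\D_1$ and $\D_2$. Let $\mathrm{EMD}$ be the infimum of $\E[\sigma(x,y)]$ over all couplings of the two distributions. This is the Earthmover distance that \citet{Dwork} use to measure disparity between groups. Both $\E[r(x)]$ and $\E[r(y)]$ are at most $\mathrm{EMD}$. So after clipping $f$ to $[0,1]$, we have $\E|f-\sigma|\le2\,\mathrm{EMD}+\delta$.

We next turn to ordinal experts.

\begin{theorem}\label{thm:ordinal}
Let $\epsilon,\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item With $O(\delta^{-3}\log^2N)$ comparison queries, one can output on every instance a predictor $F$ with
\[
\Pr\big[r(x),r(y),r(y')\le\epsilon,\ \ |\Delta(x;y,y')|>4\epsilon,\ \ F(x;y,y')\ne\sgn\Delta(x;y,y')\big]\le\delta .
\]
\item On $\epsilon$-aligned instances, $O(\epsilon^{-2}\delta^{-4}\log(2/\delta)\log^2N)$ comparison queries suffice to learn values to accuracy $4\epsilon$.
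\end{enumerate}
\end{theorem}

In part (b) the expert never states a number, and never weighs an across-groups pair against an intra-group pair. Some assumption is needed for this, since adding a constant to $\sigma$ changes none of the answers.

The algorithms in these three theorems are non-adaptive and query only sampled elements. Their running time is polynomial in $N$ and in the number of queries. The next result shows that their dependence on $N$ is optimal, and that any improvement of the factor $2$ costs exponentially more.

\begin{theorem}[Three Regimes]\label{thm:regimes}
Fix $\epsilon\in(0,\frac18)$, $\delta\in(0,10^{-6}]$ and $0\le c<\frac1{4\epsilon}$. Consider $\epsilon$-aligned instances with $X=U_1$ and $Y=U_2$. As $N\to\infty$, the worst-case number of value queries needed to learn values to accuracy $c\epsilon$ is
\[
\Theta(N^2)\ \text{ if } c<1,\qquad\quad \Theta(N\log N)\ \text{ if }1\le c<2,\qquad\quad\Theta(\log^2N)\ \text{ if }c\ge2 .
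\]
The same holds for the number of comparison queries needed to learn comparisons with margin $2c\epsilon$. The lower bounds apply to adaptive randomized learners that know $\D_1,\D_2$ and may query any elements.
\end{theorem}

Thus the accuracy $2\epsilon$ in Theorem~\ref{thm:main}, the bound $r(x)+r(y)$ in Theorem~\ref{thm:pointwise}, and the margin $4\epsilon$ in Theorem~\ref{thm:ordinal}(a) all have the best possible constant. Lastly, the joint dependence on $N$ and $\delta$ in Theorem~\ref{thm:main} is optimal up to a factor $O(\log^2(1/\delta))$.

\begin{theorem}\label{thm:delta}
Let $\delta\le\frac1{32}$ and $\log N\ge C\log^2(1/\delta)$, for a large absolute constant $C$. Suppose a learner queries only sampled elements, and learns values to accuracy $\frac15$ on all metric instances with $r(x)=r(y)=0$ almost surely. Then it makes $\Omega\big(\frac{\log^2N}{\delta^2\log^2(1/\delta)}\big)$ value queries in the worst case.
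\end{theorem}

\section{Related Work}\label{sec:rel}

The closest work is that of \citet{TBLM}, from which we take the problem and the success criterion. \citet{Ilvento} learns a contraction of a general fairness metric from distances to representatives. She uses a density condition to preserve distances, and a learnability assumption to handle unseen elements. \citet{KD} learn smooth distances from triplet queries, at a cost quadratic in the size of a cover of the space. Costs polynomial in the dimension are known for Mahalanobis metrics \citep{Mukherjee,KD}, and \citet{Olson} learn such metrics from noisy triplets. Our bounds are polylogarithmic in the size of a cover and assume no parametric form. Guarantees on most pairs are the kind required for the approximate metric-fairness of \citet{YR}.

A second line of work aligns two spaces using their internal distances. It includes Gromov--Wasserstein matching \citep{Memoli}, seeded matching of random graphs \citep{MX}, anchor-based representations \citep{Moschella}, and active optimal transport \citep{Yu}. The idea that logarithmically many random points pin down a dense structure is classical \citep{Babai,AFK,FM}. Seeded methods are given the true partners of these points, or enumerate all possibilities. Our learner does neither, and in general it never finds a true counterpart. Its two-stage form, which extends a small block first along columns and then along rows, resembles the skeleton approximation of low-rank matrices \citep{GTZ}. We make no rank assumption.

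Our subroutines build on multiplicative weights \citep{LW}, with the usual conversion by random stopping \citep{HW}. The update in Algorithm~\ref{alg:median} is the one that \citet{Blum} uses for specialists; see also \citet{FSSW}. The one-sided guarantee of Lemma~\ref{lem:sandwich} is in the spirit of reliable learning \citep{KKM}. We obtain the factor $2$ by combining catalogue profiles rather than selecting one, and an analogous gain from $3$ to $2$ is known in density estimation \citep{BKM}. The passage from ranks to values in Theorem~\ref{thm:ordinal}(b) is equipercentile equating \citep{KB}.

\section{Theoretical Results}\label{sec:algs}

Think of $\sigma$ as a matrix with rows $X$ and columns $Y$. If $y$ has a counterpart, its column is close to one of the $N$ known functions $d_1(\cdot,v)$, so about $\log N$ entries suffice to learn that column. We learn about $\log N$ random columns in this way. For a new element $x$, these columns then supply about $\log N$ entries of its row at no cost. That is enough to learn the row, which is close to one of the $N$ known functions $d_2(u,\cdot)$. The work lies in passing through both stages with the least possible loss of accuracy.

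We use two subroutines of a common form. The input is a finite family $\cH$ of real functions on a set $Z$, together with examples $(z_j,\lambda(z_j))$ for $j\in[k]$. The $z_j$ are i.i.d., and $\lambda:Z\to\R$ is an arbitrary fixed function. Each $h\in\cH$ has a weight, initially $1$. We write $w(\cdot)$ for the weight of the functions satisfying a condition, and $W$ for the total weight. At the start of round $j$ the weights define a function $g_j:Z\to\R$, and then example $j$ updates them. The output is $g=g_J$, for a uniformly random $J\in[k]$. Since $g_j$ depends only on $z_1,\dots,z_{j-1}$, we have the following.

\begin{observation}\label{obs}
For a fresh sample $z$, the probability that $(z,g(z))$ lies in a given set equals the expected fraction of rounds $j$ in which $(z_j,g_j(z_j))$ lies in that set.
\end{observation}

\subsection{A Two-Stage Learning Algorithm}\label{sec:median}

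\begin{algorithm}[ht]
\caption{Round $j$ of $\textsc{Median}(\epsilon,\theta)$}\label{alg:median}
\begin{algorithmic}[1]
\STATE For $z\in Z$, place the weight of each $h\in\cH$ on both $h(z)-\theta$ and $h(z)+\theta$. Let $g_j(z)$ be the smallest weighted median of these $2|\cH|$ points.
\STATE $t\gets g_j(z_j)$.
\IF{$\lambda(z_j)>t+\epsilon$}
\STATE Multiply the weight of $h$ by $3/2$ if $h(z_j)>t+\theta$, and by $1/2$ if $h(z_j)\le t-\theta$.
\ELSIF{$\lambda(z_j)<t-\epsilon$}
\STATE Multiply the weight of $h$ by $3/2$ if $h(z_j)<t-\theta$, and by $1/2$ if $h(z_j)\ge t+\theta$.
\ENDIF
\end{algorithmic}
\end{algorithm}

The first subroutine is Algorithm~\ref{alg:median}. It learns a target $s$ that it never sees, from labels of accuracy $\theta$ and a family of accuracy $\epsilon$. Each of these two errors is paid only once.

\begin{lemma}\label{lem:median}
Let $\epsilon,\theta\ge0$. For every $s:Z\to\R$ and every $h^*\in\cH$, the output of $\textsc{Median}(\epsilon,\theta)$ satisfies
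\[
\Pr\big[|g(z)-s(z)|>\epsilon+\theta\big]\le\frac{2.5\ln|\cH|}{k}+3\Pr\big[|h^*(z)-s(z)|>\epsilon\big]+3\Pr\big[|\lambda(z)-s(z)|>\theta\big].
\]
\end{lemma}

\begin{proof}
Consider one round, and evaluate all functions at $z_j$. The points in line 1 have total weight $2W$, and at most half of it lies strictly above $t$. Hence $w(h-\theta>t)+w(h+\theta>t)\le W$, that is,
\[
w(h>t+\theta)\le w(h\le t-\theta).
\]
Symmetrically, $w(h<t-\theta)\le w(h\ge t+\theta)$. So neither update increases $W$.

Call the round \emph{good} if $|h^*-s|\le\epsilon$ and $|\lambda-s|\le\theta$. The weight of $h^*$ is halved only if $|h^*-\lambda|>\epsilon+\theta$, which does not happen in a good round. Suppose that $s>t+\epsilon+\theta$ in a good round. Then $\lambda>t+\epsilon$ and $h^*>t+\theta$, so the weight of $h^*$ is multiplied by $3/2$. The same happens if $s<t-\epsilon-\theta$.

Let $P$ count the good rounds with $|t-s|>\epsilon+\theta$, and let $E$ count the rounds that are not good. Comparing the final weight of $h^*$ with $W$ gives $(3/2)^P2^{-E}\le|\cH|$, and so $P\le2.5\ln|\cH|+2E$. At most $P+E$ rounds have $|t-s|>\epsilon+\theta$. Taking expectations and using Observation~\ref{obs} proves the lemma.
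\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We prove the second statement, which contains the first. Draw $a_1,\dots,a_k\sim\D_1$ and $b_1,\dots,b_k\sim\D_2$, and query all pairs $(a_i,b_j)$.

\emph{Columns.} For $y\in Y$, let $\lambda(\cdot,y)$ be the output of $\textsc{Median}(\epsilon,\theta)$ on the family $\{d_1(\cdot,v):v\in U_1\}$ and the examples $(a_i,\tilde\sigma(a_i,y))$. We use the same stopping index for all $y$. This defines $\lambda$ on all of $X\times Y$, although the algorithm can compute $\lambda(x,y)$ only for $y\in\{b_1,\dots,b_k\}$.

\emph{Rows.} For $x\in X$, let $f(x,\cdot)$ be the output of $\textsc{Median}(\epsilon,\epsilon+\theta)$ on the family $\{d_2(u,\cdot):u\in U_2\}$ and the examples $(b_j,\lambda(x,b_j))$, with a second, independent stopping index. This requires no new queries.

Apply Lemma~\ref{lem:median} to each column $y$, with $s=\sigma(\cdot,y)$ and with the $v$ that attains the minimum in the definition of $q_2(\epsilon)$. Averaging over $y$ gives
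\[
\Pr\big[|\lambda(x,y)-\sigma(x,y)|>\epsilon+\theta\big]\le\frac{2.5\ln N}k+3q_2(\epsilon)+3\eta .
\]
Now condition on $x$, on the $a_i$, and on the first stopping index. Then $\lambda(x,\cdot)$ is a fixed function, and the $b_j$ are still i.i.d. So the lemma also applies to row $x$, with $s=\sigma(x,\cdot)$. Averaging gives
\[
\Pr\big[|f(x,y)-\sigma(x,y)|>2\epsilon+\theta\big]\le\frac{2.5\ln N}k+3q_1(\epsilon)+3\Big(\frac{2.5\ln N}k+3q_2(\epsilon)+3\eta\Big).
\]
Since $10\ln N/k\le\delta$, this is the claimed bound.
\end{proof}

\begin{remark}
Suppose $X=U_1$ and $Y=U_2$. The output $f$ is determined by the samples, the stopping indices, and which of three branches was taken after each answer. So for fixed $\epsilon$ and $\delta$, any two $N$-point metric spaces admit a list of $k^2N^{2k}3^{k^2}=N^{O(\log N)}$ functions with the following property: every $\epsilon$-aligned $\sigma$ is within $2\epsilon$ of a member of the list, on all but a $\delta$ fraction of pairs.
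\end{remark}

\subsection{Adapting to the Quality of Each Counterpart}\label{sec:pointwise}

To dispense with $\epsilon$ we use a second subroutine, $\textsc{Sandwich}(\alpha)$, where $\alpha\in(0,1]$. It predicts
\[
g_j(z)\coloneqq\max\{t:\ w(h(z)\ge t)\ge\alpha W\},
\]
which is one of the values $h(z)$. In round $j$, the weight of $h$ is multiplied by $1+\alpha$ if $h(z_j)>g_j(z_j)$, and by $1/2$ if $h(z_j)>\lambda(z_j)$. Both factors may apply.

\begin{lemma}\label{lem:sandwich}
For every $h^*\in\cH$, the output of $\textsc{Sandwich}(\alpha)$ satisfies $h^*(z)\le g(z)\le\lambda(z)$, except with probability at most
\[
2\alpha+\frac2\alpha\Big(\frac{\ln|\cH|}k+\Pr[h^*(z)>\lambda(z)]\Big).
\]
\end{lemma}

\begin{proof}
In a round with prediction $t$, we have $w(h>t)<\alpha W$ and $w(h\ge t)\ge\alpha W$. The new total weight is therefore at most
\[
W+\alpha\,w(h>t)-\tfrac12w(h>\lambda)\le W\big(1+\alpha^2-\tfrac\alpha2\one[t>\lambda]\big).
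\]
Let $P$, $P'$ and $E$ count the rounds with $h^*>t$, with $t>\lambda$, and with $h^*>\lambda$, respectively. Comparing the final weight of $h^*$ with the total gives
\[
(1+\alpha)^P2^{-E}\le|\cH|\exp\big(\alpha^2k-\alpha P'/2\big).
\]
Since $\ln(1+\alpha)\ge\alpha/2$, we get $P+P'\le2\alpha k+\frac2\alpha(\ln|\cH|+E)$. Now apply Observation~\ref{obs}.
\end{proof}

We will build two estimates of $\sigma$ whose errors lean in opposite directions, and average them.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pointwise}}]
Let $\alpha=\delta/15$, and choose $k=O(\delta^{-2}\log(N/\delta))$ with $(1+\ln(Nk))/k\le\alpha^2$. Draw $a_1,\dots,a_k\sim\D_1$ and $b_1,\dots,b_k,b'_1,\dots,b'_k\sim\D_2$. Query all $2k^2$ across-groups pairs.

\emph{Columns.} For $y\in Y$, let $v_y\in U_1$ minimize $\max_i|\sigma(a_i,y)-d_1(a_i,v)|$, with ties broken in a fixed order. Let $s_y$ be the minimum value, so that $s_y\le r(y)$. Put $\lambda^\pm(x,y)=d_1(x,v_y)\pm s_y$. Call $(x,y)$ \emph{faithful} if $\lambda^-(x,y)\le\sigma(x,y)\le\lambda^+(x,y)$.

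Fix $y$ and $v$. Write $T(x)=|\sigma(x,y)-d_1(x,v)|$ and $e_v=\Pr_x[T(x)>\max_iT(a_i)]$. If $e_v>t$, then every $a_i$ lies in the set $\{a:\Pr_x[T(x)>T(a)]>t\}$, which has mass at most $1-t$. Hence $\Pr[e_v>t]\le e^{-tk}$, and a union bound over $v$ gives
\begin{equation}\label{eq:faithful}
\Pr[(x,y)\text{ is not faithful}]\le\int_0^\infty\min\{1,Ne^{-tk}\}\,dt=\frac{1+\ln N}k\le\alpha^2 .
\end{equation}

\emph{Rows.} Given $x$, let $g^+$ be the output of $\textsc{Sandwich}(\alpha)$ on the examples $(b_j,\lambda^+(x,b_j))$ and the family
\[
h_{u,l}(y)\coloneqq d_2(u,y)-d_2(u,b'_l)+\lambda^+(x,b'_l),\qquad u\in U_2,\ l\in[k].
\]
Define $-g^-$ in the same way, with $-d_2$ and $-\lambda^-$ in place of $d_2$ and $\lambda^+$. The output is $f(x,y)=(g^+(y)+g^-(y))/2$.

If $r(x)=\infty$, the event in the theorem cannot occur. So condition on the $a_i$ and on an $x$ with $r(x)<\infty$. Let $u$ be an $r(x)$-counterpart of $x$, and let $\nu=\Pr_y[(x,y)\text{ is not faithful}]$. Put $D(y)=d_2(u,y)-\lambda^+(x,y)$, and call $y$ \emph{low} if $D(y)\le r(x)$. If $(x,y)$ is faithful, then $D(y)\le d_2(u,y)-\sigma(x,y)\le r(x)$, so $y$ is low.

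Except with probability at most $\nu$, some $b'_l$ is low. In that case choose a low $b'_l$ with the largest $D(b'_l)$, and let $h^*=h_{u,l}$. For all $y$,
\[
h^*(y)=d_2(u,y)-D(b'_l)\ge\sigma(x,y)-2r(x).
\]
Moreover, $h^*(y)>\lambda^+(x,y)$ means that $D(y)>D(b'_l)$. Then either $y$ is not low, or $y$ is the unique maximizer of $D$ among the low members of $y,b'_1,\dots,b'_k$. By exchangeability, this has probability at most $\nu+1/(k+1)$. Apply Lemma~\ref{lem:sandwich} conditionally on $b'_1,\dots,b'_k$, and then average over them. We find that
\begin{equation}\label{eq:plus}
\sigma(x,y)-2r(x)\le g^+(y)\le\lambda^+(x,y)
\end{equation}
fails with probability at most $\nu+2\alpha+\frac2\alpha(\alpha^2+\nu)$. By~\eqref{eq:faithful}, this is at most $7\alpha$ on average over $x$ and the $a_i$. The same argument with all signs reversed shows that
\begin{equation}\label{eq:minus}
\lambda^-(x,y)\le g^-(y)\le\sigma(x,y)+2r(x)
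\end{equation}
fails with probability at most $7\alpha$.

For a faithful pair we have $\lambda^+\le\sigma+2r(y)$ and $\lambda^-\ge\sigma-2r(y)$. Averaging~\eqref{eq:plus} and~\eqref{eq:minus} then gives $|f(x,y)-\sigma(x,y)|\le r(x)+r(y)$. The total failure probability is at most $14\alpha+\alpha^2\le\delta$.
\end{proof}

\subsection{Learning from Ordinal Experts}\label{sec:ordinal}

A counterpart determines the answer to a comparison only when the comparison is not close. We therefore use functions that may abstain, which we encode by the value $0$.

\begin{corollary}\label{cor:signs}
Suppose that $\lambda$ and all $h\in\cH$ take values in $\{-1,0,1\}$. For every $h^*\in\cH$, the output of $\textsc{Median}(\frac34,\frac34)$ satisfies
\[
\Pr\big[h^*(z)\lambda(z)=1\text{ and }\sgn g(z)\ne\lambda(z)\big]\le\frac{2.5\ln|\cH|}k+3\Pr[h^*(z)\lambda(z)=-1].
\]
\end{corollary}

\begin{proof}
Set $s=\frac74\lambda$ where $h^*\lambda=1$, $s=\frac12(h^*+\lambda)$ where $h^*\lambda=0$, and $s=h^*$ elsewhere. Then $|h^*-s|\le\frac34$ everywhere, and $|\lambda-s|>\frac34$ only where $h^*\lambda=-1$. Where $h^*\lambda=1$, the bound $|g-s|\le\frac32$ forces $\sgn g=\lambda$. Now apply Lemma~\ref{lem:median}.
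\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ordinal}(a)}]
A column is now a pair $z=(y,y')$. Let $\alpha=\delta/64$, $m=\lceil2\ln N/\alpha^2\rceil$ and $k=\lceil5\ln N/\delta\rceil$. Draw $a_1,\dots,a_m\sim\D_1$ and $z_1,\dots,z_k\sim\D_2\times\D_2$, and query every $\sgn\Delta(a_i;z_j)$.

\emph{Columns.} Consider the at most $N^2$ functions
\[
h_{v,v'}(x)\coloneqq\one[d_1(x,v)-d_1(x,v')>2\epsilon],\qquad v,v'\in U_1 .
\]
For each $z$, run $\textsc{Sandwich}(\alpha)$ twice on this family and the points $a_i$, using one stopping index throughout. The labels $\one[\Delta(a_i;z)>0]$ give a function $g^+_z$, and the labels $\one[\Delta(a_i;z)<0]$ give $g_z^-$. Both take values in $\{0,1\}$. Put $\lambda(x,z)=g_z^+(x)-g_z^-(x)$.

If $y$ and $y'$ have $\epsilon$-counterparts $v$ and $v'$, set $h_z^+=h_{v,v'}$ and $h_z^-=h_{v',v}$. Otherwise let both be the zero function $h_{v,v}$. In either case, $h_z^\pm(x)\le\one[\pm\Delta(x;z)>0]$ for all $x$. Call $(x,z)$ faithful if
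\[
h_z^\pm(x)\le g_z^\pm(x)\le\one[\pm\Delta(x;z)>0]\quad\text{for both signs.}
\]
By Lemma~\ref{lem:sandwich}, this fails with probability at most $8\alpha=\delta/8$. On a faithful pair, $\lambda(x,z)\in\{0,\sgn\Delta(x;z)\}$. If in addition $r(y),r(y')\le\epsilon$ and $|\Delta(x;z)|>4\epsilon$, then one of $h_z^\pm(x)$ equals $1$, and so $\lambda(x,z)=\sgn\Delta(x;z)$.

\emph{Rows.} For $u\in U_2$, let $h_u(z)$ be the sign of $d_2(u,y)-d_2(u,y')$ if this difference exceeds $2\epsilon$ in absolute value, and let $h_u(z)=0$ otherwise. Given $x$, run $\textsc{Median}(\frac34,\frac34)$ on this family and the examples $(z_j,\lambda(x,z_j))$. Let $F(x;\cdot)$ be the sign of the output.

Suppose $x$ has an $\epsilon$-counterpart $u$. Then $h_u(z)\in\{0,\sgn\Delta(x;z)\}$, and $h_u(z)\ne0$ whenever $|\Delta(x;z)|>4\epsilon$. So $h_u\lambda=-1$ only on unfaithful pairs. On a faithful pair, the event in the theorem implies $h_u\lambda=1$ and $F\ne\lambda$. Apply Corollary~\ref{cor:signs} conditionally on $x$ and on the randomness of the column stage. After averaging, the event has probability at most $\delta/8+2.5\ln N/k+3\delta/8\le\delta$.
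\end{proof}

For part (b), note that in an aligned instance the distances from $x$ to the other group are distributed almost like the distances from $x$ to its own group. This lets us convert a rank into a value.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ordinal}(b)}]
Draw reference samples $x'_1,\dots,x'_M\sim\D_1$ and $y'_1,\dots,y'_M\sim\D_2$. Define
\[
\hat\rho(x,y)=\frac12+\frac1{2M}\sum_{l}\sgn\Delta(x;y,y'_l),\qquad
\tilde\sigma(x,y)=\min\Big\{t\ge0:\ \frac1M\sum_l\one[d_1(x,x'_l)\le t]\ge\hat\rho(x,y)\Big\}.
\]
Each value of $\tilde\sigma$ costs $M$ comparison queries.

Fix $x$ and $y$. Let $s=\sigma(x,y)$, and let $\mu$ be the law of $\sigma(x,y')$ for $y'\sim\D_2$. The mean of $\hat\rho$ is $\rho=\mu((-\infty,s))+\frac12\mu(\{s\})$. Under the coupling $(x',y')$ of Definition~\ref{def:aligned}, we have $|d_1(x,x')-\sigma(x,y')|\le\epsilon$. Therefore
\begin{align*}
\Pr_{x'}[d_1(x,x')\le s+2\epsilon]&\ge\mu((-\infty,s+\epsilon])\ge\rho+\tfrac12\mu([s,s+\epsilon]),\\
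\Pr_{x'}[d_1(x,x')<s-2\epsilon]&\le\mu((-\infty,s-\epsilon))\le\rho-\tfrac12\mu([s-\epsilon,s]).
\end{align*}
Suppose that $[s,s+\epsilon]$ and $[s-\epsilon,s]$ both have $\mu$-mass at least $\kappa$. The empirical version of either left side, minus $\hat\rho$, is an average of $M$ i.i.d.\ variables in $[-1,1]$. By Hoeffding's inequality, except with probability $2e^{-M\kappa^2/8}$, the first of these averages is positive and the second is negative. In that case $|\tilde\sigma(x,y)-s|\le2\epsilon$.

Now let $y$ be random, so that $s\sim\mu$. Partition $[0,1]$ into $\lceil1/\epsilon\rceil$ intervals of length at most $\epsilon$. In each interval $I$, the points $s$ with $\mu(I\cap[s,\infty))<\kappa$ form a final segment of mass at most $\kappa$. The same holds on the other side. Hence, over $x$, $y$ and the reference samples,
\[
\Pr\big[|\tilde\sigma-\sigma|>2\epsilon\big]\le2\kappa\lceil1/\epsilon\rceil+2e^{-M\kappa^2/8}.
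\]
This is at most $\delta/18$ for suitable $\kappa=\Theta(\epsilon\delta)$ and $M=O(\epsilon^{-2}\delta^{-2}\log(2/\delta))$.

Once the reference samples are fixed, $\tilde\sigma$ is a fixed function. Run Theorem~\ref{thm:main} on it, with $\theta=2\epsilon$ and with $\delta/2$ in place of $\delta$. Here $q_1(\epsilon)=q_2(\epsilon)=0$. Averaging over the reference samples, accuracy $4\epsilon$ fails with probability at most $\delta/2+9\delta/18=\delta$. The number of comparisons is $O(M\delta^{-2}\log^2N)$.
\end{proof}

\subsection{Lower Bounds on the Number of Expert Queries}\label{sec:lower}

Fix $\epsilon,\delta,c$ as in Theorem~\ref{thm:regimes}. All three of its lower bounds come from one construction. Let $A,B\in[-\frac14,\frac14]^{n\times n}$, and let $c\epsilon<\tau\le\frac14$. Call a matrix $S\in\{-\tau,0,\tau\}^{n\times n}$ \emph{admissible} if there are permutations $\pi,\rho$ with
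\begin{equation}\label{eq:adm}
|S_{ij}-A_{\pi(i)j}|\le\epsilon\quad\text{and}\quad|S_{ij}-B_{i\rho(j)}|\le\epsilon\qquad\text{for all }i,j .
\end{equation}
Say that $S$ and $S'$ \emph{conflict} if $S_{ij}=-S'_{ij}\ne0$ for at least $n^2/64$ entries.

\begin{lemma}\label{lem:gadget}
Suppose that $3n\le N$, and that $\cS$ is a family of pairwise conflicting admissible matrices. Then both tasks in Theorem~\ref{thm:regimes} need at least $\frac14\log_2(|\cS|/2)$ queries.
\end{lemma}

\begin{proof}
Replace $A$ by the $n\times2n$ matrix $[A\mid-A]$, and do the same for $B$ and for each $S\in\cS$. Condition~\eqref{eq:adm} still holds, with $\rho$ acting on both halves. With $i\in[n]$ and $j\in[2n]$, let $X=\{x_i\}\cup\{v_j\}$ and $Y=\{u_i\}\cup\{y_j\}$, both with the uniform distribution. For $S\in\cS$, define
\begin{gather*}
d_1(x_i,v_j)=\tfrac34+B_{ij},\qquad d_2(u_i,y_j)=\tfrac34+A_{ij},\\
\sigma(x_i,y_j)=\sigma(v_{\rho(j)},u_{\pi(i)})=\tfrac34+S_{ij},\qquad\sigma(x_i,u_{\pi(i)})=\sigma(v_{\rho(j)},y_j)=\epsilon .
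\end{gather*}
All other distances between distinct points are $\frac34$. The pairs at distance $\epsilon$ form a perfect matching between $X$ and $Y$. A triangle without a matched pair has all its sides in $[\frac12,1]$. In a triangle with a matched pair, the other two sides are at least $\frac12$, and by~\eqref{eq:adm} they differ by at most $\epsilon$. So the instance is metric, and the matching shows that it is $\epsilon$-aligned. Only $\sigma$ depends on $S$, and its values lie in the four-element set $\{\epsilon,\frac34,\frac34\pm\tau\}$.

Let $S$ and $S'$ conflict, and let $e_i$ count their opposite nonzero entries in row $i$ before doubling. After doubling, row $i$ has $e_i$ columns where $(S_{ij},S'_{ij})=(\tau,-\tau)$, and $e_i$ columns where it is $(-\tau,\tau)$. So there are at least $\sum_i2e_i^2\ge2n^3/64^2$ triples on which $\Delta$ equals $2\tau$ in one instance and $-2\tau$ in the other. There are $27n^3$ triples in all, and $2\tau>2c\epsilon$. Hence, for any single predictor $F$, the error probabilities on the two instances at margin $2c\epsilon$ sum to at least $1/55296>8\delta$.

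A learner that solves either task with $Q$ queries yields one that learns comparisons with margin $2c\epsilon$ and error $2\delta$, using at most $2Q$ value queries. Fix its coins and samples so that its average error over $\cS$ is at most $2\delta$. Its error is then at most $4\delta$ on at least half of $\cS$. By the previous paragraph, its outputs on these instances are distinct. It has at most $4^{2Q}$ possible outputs, so $4^{2Q}\ge|\cS|/2$.
\end{proof}

Let $n=2^m$, and identify $[n]$ with $\mathbb F_2^m$. Let $H_{ij}=(-1)^{\langle i,j\rangle}$ be the Hadamard matrix, with rows $H_i$. For the middle regime we need the following fact.

\begin{lemma}\label{lem:hadamard}
Let $E\subseteq[n]^2$ have at least $n^2/16$ entries, and let $s:E\to\{-1,1\}$. For a uniformly random permutation $\pi$, we have $H_{\pi(i)j}=s_{ij}$ on at least a quarter of $E$, except with probability at most $p_n\coloneqq4096^t/t!$, where $t=\lceil n/64\rceil$. The same holds for a random permutation of the columns.
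\end{lemma}

\begin{proof}
Extend $s$ by zero, and let $s_i$ be its $i$-th row. If the conclusion fails, then $\sum_i\langle H_{\pi(i)},-s_i\rangle>|E|/2\ge n^2/32$. Each term is at most $n$, so at least $t$ terms are at least $n/64$. By Parseval's identity, $\sum_l\langle H_l,s_i\rangle^2=n\|s_i\|^2\le n^2$. So for each $i$, at most $4096$ values of $\pi(i)$ make the $i$-th term that large. A union bound over sets of $t$ rows gives probability at most $\binom nt4096^t\frac{(n-t)!}{n!}=p_n$. The statement for columns follows because $H$ is symmetric.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:regimes}}]
For values, the upper bound $N^2$ is trivial. If $c\ge1$, run $\textsc{Median}(\epsilon,0)$ separately on each row, with the family $\{d_2(u,\cdot)\}$ and $\lceil2.5\ln N/\delta\rceil$ true labels. By Lemma~\ref{lem:median}, this gives accuracy $\epsilon$ with $O(N\log N)$ queries. If $c\ge2$, use Theorem~\ref{thm:main}. For comparisons, use Theorem~\ref{thm:ordinal}(a) if $c\ge2$, and Lemma~\ref{lem:rowwise} in Appendix~\ref{app} otherwise.

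For the lower bounds, let $n=2^m$ be the largest power of two with $3n\le N$. We apply Lemma~\ref{lem:gadget} to three families.

\emph{Case $c<1$.} Take $A=B=0$ and $\tau=\epsilon$. Every matrix in $\{-\epsilon,\epsilon\}^{n\times n}$ is admissible. A Hamming ball of radius $n^2/64$ contains a $2^{-\Omega(n^2)}$ fraction of these matrices. Greedy selection therefore gives $2^{\Omega(n^2)}$ pairwise conflicting ones.

\emph{Case $1\le c<2$.} Take $A=B=\epsilon H$ and $\tau=2\epsilon$. For independent uniformly random permutations $\pi$ and $\rho$, the matrix
\[
S_{ij}=\epsilon\big(H_{\pi(i)j}+H_{i\rho(j)}\big)
\]
is admissible. Call a matrix \emph{full} if it has at least $n^2/4$ nonzero entries. Lemma~\ref{lem:hadamard}, with $E=[n]^2$ and $s_{ij}=H_{i\rho(j)}$, shows that $S$ is full except with probability $p_n$.

Fix a full matrix $S'$. Apply the lemma to $\pi$, with $E$ the support of $S'$ and $s=-\sgn S'$. Except with probability $p_n$, there are at least $n^2/16$ entries of $E$ with $H_{\pi(i)j}=s_{ij}$. Apply the lemma to $\rho$ on this set of entries. Except with probability $p_n$, at least $n^2/64$ of them also have $H_{i\rho(j)}=s_{ij}$, and at those entries $S_{ij}=-S'_{ij}\neq0$. So $S$ conflicts with $S'$ except with probability $2p_n$.

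It follows that a family $\cS$ of pairwise conflicting, full, admissible matrices can be enlarged whenever $(2|\cS|+1)p_n<1$. Since $p_n=e^{-\Omega(n\log n)}$, we reach $\log|\cS|=\Omega(n\log n)$.

\emph{Case $c\ge2$.} Take $A=B=\frac14H$ and $\tau=\frac14$. For an invertible matrix $L\in\mathbb F_2^{m\times m}$, let $S_{ij}=\frac14(-1)^{\langle Li,j\rangle}$. This is admissible, with $\pi(i)=Li$ and $\rho(j)=L^{\top}j$. If $L\ne L'$, then $(L-L')i\ne0$ for at least half of all $i$. For each such $i$, we have $\langle(L-L')i,j\rangle=1$ for half of all $j$. So these matrices conflict pairwise. There are $\prod_{l=0}^{m-1}(2^m-2^l)\ge2^{m(m-1)}$ of them, which gives the bound $\Omega(\log^2N)$.
\end{proof}

Theorem~\ref{thm:delta} is proved in Appendix~\ref{app}.

\section{Conclusion and Future Work}

When two groups overlap, their internal metrics determine most of the across-groups similarity function up to $O(\log^2N)$ bits, and a small random block of numerical or ordinal expert answers supplies the rest. The accuracy obtainable in this way is exactly twice the distance to a counterpart.

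Our guarantees concern random pairs, and they do not identify any individual's counterpart. Our running times are polynomial in $N$, not in $\log N$. It would be useful to know for which families of metrics either limitation can be removed. We also leave open the best dependence on $\delta$ in Theorems~\ref{thm:pointwise} and~\ref{thm:ordinal}, and the best constant in Theorem~\ref{thm:ordinal}(b).

\appendix
\section{Missing Proofs}\label{app}

\begin{lemma}\label{lem:rowwise}
Fix $\delta\in(0,1)$. On the instances of Theorem~\ref{thm:regimes}, comparisons can be learned with margin $0$ from $O(N^2)$ comparison queries, and with margin $2\epsilon$ from $O(N\log N)$ comparison queries.
\end{lemma}

\begin{proof}
We treat each of the at most $N$ rows $x$ separately. Draw pivots $p_1,\dots,p_M\sim\D_2$, where $M=\lceil4/\delta\rceil$, and put $\phi(s)=\sum_l\sgn(s-\sigma(x,p_l))$. This function is nondecreasing. The label $\lambda(y)=\phi(\sigma(x,y))$ costs $M$ comparisons. Suppose that for some $a\ge0$ we have a function $g$ such that
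\begin{equation}\label{eq:rank}
\phi(\sigma(x,y)-a)\le g(y)\le\phi(\sigma(x,y))
\end{equation}
fails with probability at most $\delta/4$. We claim that $\sgn(g(y)-g(y'))$ predicts comparisons with margin $a$.

Suppose that $\Delta(x;y,y')>a$. If some $\sigma(x,p_l)$ lies in $[\sigma(x,y'),\sigma(x,y)-a]$, then $\phi(\sigma(x,y)-a)>\phi(\sigma(x,y'))$. Condition~\eqref{eq:rank} for $y$ and $y'$ then gives $g(y)>g(y')$. If there is no such pivot, then $y'$ is the unique maximizer of $\sigma(x,\cdot)$ among those members of $y',p_1,\dots,p_M$ whose value is at most $\sigma(x,y)-a$. This has probability at most $1/(M+1)$. The case $\Delta<-a$ is symmetric. The total error is at most $\delta/2+2/(M+1)\le\delta$.

For $a=0$, take $g=\lambda$, which costs at most $NM$ comparisons per row. For $a=2\epsilon$, let $\cH$ consist of the functions $\psi(d_2(u,\cdot))$, where $u\in U_2$ and $\psi$ is nondecreasing with values in $\{-M,\dots,M\}$. Each $d_2(u,\cdot)$ takes at most $N$ values, so $|\cH|\le N(N+1)^{2M}$. If $u$ is an $\epsilon$-counterpart of $x$, then $h^*(y)=\phi(d_2(u,y)-\epsilon)$ belongs to $\cH$, and it satisfies $\phi(\sigma(x,y)-2\epsilon)\le h^*(y)\le\lambda(y)$ for all $y$. Lemma~\ref{lem:sandwich}, with $\alpha=\delta/16$ and $k=\lceil\ln|\cH|/\alpha^2\rceil=O(\log N)$, now gives~\eqref{eq:rank}.
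\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:delta}}]
Let $t=\lfloor\ln N/(2\ln(1/\delta))\rfloor$ and $n=\lfloor t/(32\delta)\rfloor$, so that $n\ge t$. Below, $i$ and $j$ range over $[n]$, and $T$ ranges over the subsets of $[n]$ of size at most $t$. Let $U_1=\{v_{j,T}\}$ and $U_2=\{u_{i,T}\}$. Each has at most $n(en/t)^t\le\delta^{-2t}\le N$ elements. Let $X=\{x_i\}\cup U_1$ and $Y=\{y_j\}\cup U_2$, with $\D_1$ uniform on the $x_i$ and $\D_2$ uniform on the $y_j$. Set $d_1(x_i,v_{j,T})=1$ if $i\in T$, and $d_2(u_{i,T},y_j)=1$ if $j\in T$. All other intra-group distances between distinct points are $\frac12$.

Call $S\in\{0,1\}^{n\times n}$ \emph{sparse} if every row and every column has at most $t$ ones. Given a sparse $S$, glue $x_i$ to $u_{i,T}$, where $T$ is the support of row $i$. Likewise, glue $y_j$ to $v_{j,T}$, where $T$ is the support of column $j$. The metrics $d_1$ and $d_2$ agree on the glued points. Set all remaining distances to $\frac12$. Distinct points of the glued space are at distance $\frac12$ or $1$, so we obtain a metric instance. It has $r(x_i)=r(y_j)=0$ and $\sigma(x_i,y_j)=(1+S_{ij})/2$.

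Choose the entries of $S$ independently, each equal to $1$ with probability $4\delta$. A given row or column has at least $t$ ones with probability at most $\binom nt(4\delta)^t\le(e/8)^t\le2^{-t}$. For an entry $(i,j)$, let $G_{ij}$ be the event that every row and every column has fewer than $t$ ones outside this entry. If $C$ is large enough, then $\Pr[G_{ij}]\ge1-2n2^{-t}\ge\frac34$.

Let the learner make at most $Q$ queries. Each of them reveals one entry of $S$. We run the learner on every $S$, sparse or not, and stop it after $Q$ queries. Let $K_{ij}$ be the event that entry $(i,j)$ is not queried. Condition on the learner's coins and samples, and on all the other entries. This determines whether $K_{ij}\cap G_{ij}$ occurs. On that event it also determines $f(x_i,y_j)$, and $S$ is sparse for both values of $S_{ij}$. The prediction is off by at least $\frac14$ for one of these two values, and each value has probability at least $4\delta$. The learner's error is at most $\delta$ on every sparse $S$, so
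\[
\delta\ge\frac1{n^2}\sum_{i,j}4\delta\,\Pr[K_{ij}\cap G_{ij}]\ge4\delta\Big(\frac34-\frac Q{n^2}\Big).
\]
Hence $Q\ge n^2/2$, which is the claimed bound.
\end{proof}

\end{document}
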